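# Model Predictive Control of Driftless Non-Holonomic Vehicles: Stability with Almost Quadratic Costs and Second-Order Local Solvers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model predictive control (MPC) without terminal conditions cannot reliably park a non-holonomic vehicle if its cost is quadratic. The established remedy is a cost with high, mixed exponents. For general vehicles, its guarantee is local, needs a long horizon, and presumes globally optimal plans. This paper shows that asymptotic stability requires none of this.

We consider nominal sampled-data MPC of smooth driftless systems satisfying the Lie algebra rank condition. Take any smooth, proper, positive definite state cost whose only second-order stationary point is the setpoint, for instance a quadratic one. After an arbitrarily small $C^1$ correction of this cost, and with the input cost unchanged, the closed loop is globally asymptotically stable for every horizon. Starting from a safeguarded warm start, the solver only has to descend to a second-order stationary point, or to perform one second-order iteration.

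For underactuated systems with independent input fields, neither order can be improved. No $C^2$ state cost works with a positive definite quadratic input cost, and first-order stationarity never suffices. Corrected mixed-exponents costs give exponential convergence. For the uncorrected ones, second-order stationarity up to a small positive tolerance suffices, locally and for long horizons, if the degree of non-holonomy is two, and never if it is larger.

## 1 Introduction

Parking a car, a service robot, or a tractor with trailers means removing an error in a direction in which the vehicle cannot move. MPC is attractive for this task because the designer only states a cost and leaves the maneuver to an optimization algorithm. Two questions then arise. Which costs may the designer choose, and what must the algorithm deliver?

The first question has a well-known negative answer. Without terminal conditions, quadratic costs fail for every horizon. This was shown for the differentially driven robot by Müller and Worthmann [2], and for cars and trailers by Rosenfelder, Ebel, Krauspenhaar, and Eberhard [1]. A working cost with mixed exponents was found in [3] and explained through homogeneity in [4]. In [1], it became a general design based on privileged coordinates, which was recently streamlined and extended to vehicles with inertia [5]. For general vehicles, these results give local stability for a sufficiently long horizon. They suggest that the shape of the cost must follow the geometry of the vehicle.

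The second question is left open by this theory. Its proofs use global minimizers of a non-convex optimal control problem (OCP), whereas implementations use local solvers. The authors of [1] conjecture that the OCP becomes harder as the exponents grow with the degree of non-holonomy. Existing theories of inexact MPC rest on terminal conditions [6], on a regular solution map [7], or on feedback linearizability [8], and do not settle the matter.

This paper makes the following contributions for driftless systems with piecewise constant inputs.

First, we show in general what cannot work: first-order stationarity, and $C^2$ state costs combined with quadratic input costs (Theorem 1).

Secondly, and mainly, we show that the obstruction disappears as soon as both orders are changed by one. Under the Lie algebra rank condition, every smooth, proper, positive definite state cost without a spurious second-order stationary point is $C^1$-close to one that is globally stabilizing (Theorems 2 and 3). This holds for every horizon and with a second-order local solver. The degree of non-holonomy is arbitrary, singular configurations are allowed, and the free space may contain obstacles.

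Thirdly, we treat the mixed-exponents costs. Near the setpoint, derivatives of order below the degree of non-holonomy can miss every descent direction, which gives one precise form of the conjecture in [1]. A small correction reduces the required order to two and yields exponential convergence (Theorem 4). For the one-trailer cost tested on hardware in [1], we also find states at which standing still is a strict local minimizer.

Several earlier ideas enter. The descent argument is a suboptimal variant of [4, Remark 2(ii) of the arXiv version]. Minima of smooth functions are familiar from semiconcave control Lyapunov functions [9], and our smoothing is a version of Richberg's regularized maximum [10]. Smooth Lyapunov-like functions that descend along Lie brackets appear in [11, 12]. There, the controller executes bracket maneuvers, whereas here one constant input descends. For Brockett's integrator, a Lyapunov function that is concave in the input directions where the first-order condition fails was used for stabilization by noise [13]. The contrast between $C^1$ and $C^2$ follows the pattern of Nash's embedding theorem and Gromov's $h$-principle [14]. To our knowledge, the approximation theorem and its consequences for MPC are new.

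The paper is organized as follows. Section 2 defines the controller and proves the negative results. Section 3 constructs the correction, and Section 4 derives the stability theorems. Section 5 treats three vehicles.

## 2 Quadratic costs and local solvers

Consider
$$\dot x=G(x)u=\sum_{i=1}^m X_i(x)u_i \tag{1}$$
on an open set $\Omega\subset\mathbb R^n$ containing the setpoint $0$. The fields $X_i$ are $C^\infty$. Throughout, they satisfy the Lie algebra rank condition (LARC): together with their iterated brackets, they span $\mathbb R^n$ at every point of $\Omega$. We write $X_ih$ for the Lie derivative of a function $h$, and
$$Xh=(X_1h,\dots,X_mh),\qquad Lh=\sum_{i=1}^m X_i^2h .$$

Inputs are held for a sampling time $\delta>0$ and lie in a compact set $\mathcal U$ with $0$ in its interior. For a horizon $N\ge1$, a *plan* $\mathbf u=(u(0),\dots,u(N-1))\in\mathcal U^N$ is *admissible* at $x$ if its trajectory exists in $\Omega$ on $[0,N\delta]$. With the predicted samples $x(0)=x,\dots,x(N)$, the OCP is to minimize
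$$J(x,\mathbf u)=\sum_{j=0}^{N}q(x(j))+P(\mathbf u),\qquad P(\mathbf u)=\sum_{j=0}^{N-1}p(u(j)). \tag{2}$$
This is the usual objective with stage cost $q(x)+p(u)$ over $N+1$ stages and no terminal conditions. The irrelevant last input has been set to zero.

A *state cost* is a function $q\in C^1(\Omega)$ with $q(0)=0$ and compact sublevel sets that is positive and $C^\infty$ on $\Omega\setminus\{0\}$. An *input cost* is a function $p\in C^2(\mathbb R^m)$ with $p(0)=0$ that is positive elsewhere.

### 2.1 The controller

At the closed-loop state $x_k$, the solver receives a guess $\bar{\mathbf u}_k$ and returns an admissible plan $\mathbf u_k$ with $J(x_k,\mathbf u_k)\le J(x_k,\bar{\mathbf u}_k)$. The first input of $\mathbf u_k$ is applied.

The first guess is the zero plan. Each later guess is the cheaper of the zero plan and the shifted previous plan. To shift a plan, delete its first input and insert a zero input at a stage $j\in\{1,\dots,N\}$ where $q(x(j))$ is least. For $j=N$, this is the customary warm start.

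Derivatives of $J$ are taken with respect to the plan, and we put $\nu=\max\{0,-\lambda_{\min}(\nabla^2J)\}$. A *second-order stationary point* of a function is a point with zero gradient and positive semidefinite Hessian. An admissible plan is *free* if it lies in the interior of $\mathcal U^N$ and no $x(j)$ is the origin. We consider two kinds of solver.

**(S1) Second-order stationarity.** If the returned plan is free, it satisfies $\nabla J=0$ and $\nu=0$.

**(S2) One second-order iteration.** If the guess is free, the solver performs the following backtracking searches over $t=1,\frac12,\frac14,\dots$, cf. [15]. It returns a plan no worse than their results.

- If $\nabla J\ne0$, it searches along $-\nabla J/|\nabla J|$ until the plan is admissible and $J$ has dropped by at least $t|\nabla J|/2$.
- If $\nu>0$, it searches along a unit eigenvector $e$ of $\nabla^2J$ for the eigenvalue $-\nu$, with $e^{\mathsf T}\nabla J\le0$, until the plan is admissible and $J$ has dropped by at least $t^2\nu/4$.

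Every global minimizer satisfies (S1), as does every local minimizer that is no worse than the guess. The searches in (S2) always terminate, so (S2) needs no assumption on the existence of minimizers.

**Lemma 1.** *Let $J_k=J(x_k,\mathbf u_k)$ and $\bar J_k=J(x_k,\bar{\mathbf u}_k)$. Then*
$$q(x_k)\le J_k\le\bar J_k\le (N+1)q(x_k),\qquad \bar J_{k+1}\le J_k-P(\mathbf u_k)/N. \tag{3}$$

*Proof.* The zero plan costs $(N+1)q(x_k)$, which gives the first chain. Let $\mu$ be the least value of $q(x(j))$, $1\le j\le N$, along $\mathbf u_k$. Then
$$N\mu\le J_k-q(x_k)-P(\mathbf u_k)\le Nq(x_k)-P(\mathbf u_k).$$
The shifted plan is admissible and costs at most $J_k-q(x_k)+\mu$. ∎

We call $x\ne0$ a *trap* if the zero plan is a second-order stationary point of $J(x,\cdot)$. Asymptotic stability always refers to all closed-loop solutions that the solver's specification permits.

**Lemma 2.** *With (S1) or (S2), the origin is asymptotically stable with region of attraction $\Omega$ if and only if there are no traps.*

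*Proof.* At a trap, either solver may return the zero plan forever.

Suppose there are no traps. By (3), $J_k$ is non-increasing, and
$$q(x_l)\le(N+1)q(x_k)\quad\text{for } l\ge k. \tag{4}$$
This proves stability.

For attractivity, let $q(x_0)\le b$ and $\eta>0$, and put $K=\{\eta\le q\le(N+1)b\}$. By compactness, there is $c>0$ such that for $x\in K$, every plan with $|\mathbf u|\le2c$ is free and satisfies $\max\{|\nabla J|,\nu\}\ge c$.

Under (S1), $x_k\in K$ therefore forces $|\mathbf u_k|>c$. By (3), $J_k-J_{k+1}$ is then at least a positive constant.

Under (S2), let $x_{k+1}\in K$. If $|\mathbf u_k|>c$, the same conclusion holds. Otherwise, $|\bar{\mathbf u}_{k+1}|\le c$. The Hessian is bounded and uniformly continuous for $x\in K$ and $|\mathbf u|\le 2c$. Hence the search whose criterion is at least $c$ accepts every $t\le t_0$, with a uniform $t_0>0$. Thus $\bar J_{k+1}-J_{k+1}$, and with it $J_k-J_{k+1}$, is at least a positive constant.

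In both cases, $x_k\in K$ for only a bounded number of indices. So $q(x_k)<\eta$ for some $k$, and (4) proves convergence. ∎

The inputs are controlled as well, since $P(\mathbf u_k)\le J_k$. Stability and convergence therefore also hold between samples.

### 2.2 What cannot work

**Theorem 1.** *Let $\operatorname{rank}G(0)=m<n$, and let $q$ and $p$ be any state and input costs.*

*(a) Every neighborhood of the origin contains a state $x\ne0$ at which $\nabla J(x,\mathbf 0)=0$ for all $N$.*

*(b) Let $q$ be $C^2$ near the origin and $\nabla^2p(0)\succ0$. Then, for each $N$, the zero plan is the unique global minimizer at all such states close enough to the origin.*

*Proof.* (a) At the zero plan, $\partial J/\partial u(j)=(N-j)\delta\,Xq(x)$. Suppose $Xq\neq0$ on a punctured neighborhood of the origin. Then the continuous feedback $u=-Xq$ gives $\dot q=-|Xq|^2<0$ and is asymptotically stabilizing. By Brockett's theorem [16, Theorem 11.1], the map $(x,u)\mapsto G(x)u$ takes every neighborhood of $(0,0)$ onto a neighborhood of $0$. However, $G(0)^{\mathsf T}G(x)$ is invertible for small $x$. So $G(x)u$ is never a non-zero vector orthogonal to the range of $G(0)$, a contradiction.

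(b) Since $\nabla q(0)=0$ and $\nabla^2q(0)\succeq0$, we have $\nabla^2J(0,\mathbf 0)\succ0$. Hence $J(x,\cdot)$ is strictly convex on a fixed ball about $\mathbf 0$ for all small $x$. A plan that is no worse than the zero plan has $P(\mathbf u)\le(N+1)q(x)$, so it lies in this ball if $x$ is small. As the zero plan is stationary, it is the only such plan. ∎

Part (b) extends the sampled-data form of the negative results in [1, 2] to all these systems and all $C^2$ state costs. Part (a) shows that no such cost makes a first-order termination test sufficient.

## 3 Removing traps by small corrections

Varying only the first input of the zero plan gives
$$\frac{\partial J}{\partial u(0)}=N\delta\,Xq,\qquad \operatorname{tr}\frac{\partial^2J}{\partial u(0)^2}=N\delta^2Lq+\operatorname{tr}\nabla^2p(0). \tag{5}$$
By Theorem 1, the zeros of $Xq$ cannot be removed. We will instead make $Lq$ very negative at all of them. The construction first produces a minimum of smooth functions, each with $Xh\ne0$, by eliminating one bracket at a time. It then rounds off the corners.

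### 3.1 Patchworks

Let $M\subset\Omega$ be open, and let $\mathcal X$ be a finite family of smooth vector fields on $M$.

A *piece* $(K,h)$ consists of a compact set $K\subset M$ and a function $h$ that is smooth near $K$. It is *$\mathcal X$-regular* if at each point of $K$, some field $Y\in\mathcal X$ has $Yh\neq0$.

Let $C$ be closed in $M$. A *patchwork over $C$* is a locally finite family of pieces $(K_i,h_i)$ whose sets cover $C$ and which satisfies
$$x\in C\cap\partial K_i\ \Longrightarrow\ h_j(x)<h_i(x)\text{ for some } j \text{ with } x\in K_j. \tag{6}$$
Its envelope $h_*(x)=\min\{h_i(x):x\in K_i\}$ is continuous on $C$. Indeed, it is lower semicontinuous because the $K_i$ are closed and locally finite. It is upper semicontinuous because, by (6), a minimizing piece contains $x$ in its interior. Hence each piece has a positive *margin*
$$\mu_i=\min_{C\cap\partial K_i}(h_i-h_*),$$
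with $\min\emptyset=\infty$.

The basic example is obtained from a single function $h$. Take a locally finite family of compact sets $K_i$ and smooth functions $b_i\ge0$ such that $b_i=1$ on $\partial K_i$ and the sets $K_i\cap\{b_i=0\}$ cover $C$. For any $\eta_i>0$, the pieces
$$(K_i,\;h+\eta_ib_i) \tag{7}$$
form a patchwork over $C$ with envelope $h$.

Finally, a piece $(K,h)$ is *$\mathcal X$-approximable* if for every $\eta>0$, there is a finite patchwork over $K$ of $\mathcal X$-regular pieces $(K_l,h_l)$ with
$$|h_l-h|+|\nabla h_l-\nabla h|<\eta\quad\text{on }K\cap K_l.$$
A regular piece is approximable, as is seen by slightly enlarging $K$. Approximability is preserved under $C^1$ limits on $K$.

**Lemma 3.**

*(a) In a patchwork over $C$, replace each piece $(K_i,h_i)$ by the pieces $(K_i\cap K_{il},h_{il})$, where $(K_{il},h_{il})_l$ is a finite patchwork over $K_i$. Suppose that $|h_{il}-h_i|<\mu_j/2$ on $K_i\cap K_{il}$ whenever $K_j$ meets $K_i$. Then the result is a patchwork over $C$.*

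*(b) If $(K,h)$ is $\mathcal Y$-approximable and every $\mathcal Y$-regular piece is $\mathcal X$-approximable, then $(K,h)$ is $\mathcal X$-approximable.*

*(c) Suppose each point of $K$ has a compact neighborhood $K'$ such that $(K',h')$ is $\mathcal X$-approximable for all smooth $h'$ sufficiently $C^2$-close to $h$ on $K'$. Then $(K,h)$ is $\mathcal X$-approximable.*

*Proof.* (a) Only (6) needs checking. A point $x\in C\cap\partial(K_i\cap K_{il})$ lies in $\partial K_{il}$ or in $\partial K_i$. In the first case, another piece of the patchwork over $K_i$ is lower at $x$. In the second case, some $j$ with $x\in K_j$ has $h_j(x)\le h_i(x)-\mu_i$. Any piece replacing $h_j$ at $x$ then satisfies
$$h_{jl'}(x)<h_i(x)-\mu_i/2<h_{il}(x).$$

(b) Apply (a) to an approximating patchwork of $\mathcal Y$-regular pieces.

(c) Cover $K$ by the interiors of finitely many of the neighborhoods. For small $\eta_i$, the pieces (7) are approximable and $C^1$-close to $h$. Now apply (a). ∎

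### 3.2 Ridges and brackets

Negative curvature can be traded for a corner.

**Lemma 4.** *Let $Z$ be a linear combination, with constant coefficients, of fields in $\mathcal X$. If $Z^2h<0$ on $K$, then $(K,h)$ is $\mathcal X$-approximable.*

*Proof.* Put $a=Zh$, and let $Za\le-c<0$ on a compact neighborhood $K'$ of $K$. For $\varepsilon>0$, define
$$K_\pm=K'\cap\{\pm a\le c\varepsilon/2\},\qquad h_\pm=h\pm\varepsilon a.$$
On $K_\pm$, we have $\pm Zh_\pm=\pm a+\varepsilon Za\le-c\varepsilon/2$, so both pieces are regular. A point of $K\cap\partial K_+$ has $a=c\varepsilon/2$. It lies in $K_-$, and $h_-<h_+$ there. The other boundary is symmetric. Finally, $h_\pm\to h$ in $C^1$ as $\varepsilon\to0$. ∎

The next lemma is where non-holonomy is used.

**Lemma 5.** *If $Y_1,Y_2\in\mathcal X$ and $[Y_1,Y_2]h\ne0$ on $K$, then $(K,h)$ is $\mathcal X$-approximable.*

*Proof.* Put $a=(Y_1h,Y_2h)^{\mathsf T}$ and $A=(Y_iY_jh)_{i,j=1,2}$. Let $S$ be the symmetric part of $A$. Since $A_{12}-A_{21}=[Y_1,Y_2]h$,
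$$\det A=\det S+\tfrac14\big([Y_1,Y_2]h\big)^2>\det S. \tag{8}$$
We verify the hypothesis of Lemma 3(c) at a point $x\in K$.

If $S(x)$ has a negative eigenvalue, then $Z^2h(x)<0$ for a constant combination $Z$ of $Y_1,Y_2$. This persists near $x$ and under $C^2$-small changes of $h$, so Lemma 4 applies.

Now let $S(x)\succeq0$. For symmetric $W\succ0$ with $\det W=1$, we have $\operatorname{tr}(AW)=\operatorname{tr}(SW)$. By diagonalizing $S(x)$, one sees that this trace can be brought arbitrarily close to $2\sqrt{\det S(x)}$. By (8), we can therefore fix a constant $W$ with
$$(\operatorname{tr}AW)^2<4\det(AW)$$
at $x$. So $AW$ has no real eigenvalue. This persists on a compact neighborhood $K'$ and under $C^2$-small changes of $h$. It remains to show that any $h$ with this property is approximable on $K'$.

Set
$$h_\varepsilon=h-\varepsilon\sqrt{a^{\mathsf T}Wa+\varepsilon^4}. \tag{9}$$
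The square root has a gradient bounded uniformly in $\varepsilon$, so $h_\varepsilon\to h$ in $C^1(K')$. Differentiation gives
$$(Y_1h_\varepsilon,Y_2h_\varepsilon)^{\mathsf T}=(I-tAW)\,a,\qquad t=\frac{\varepsilon}{\sqrt{a^{\mathsf T}Wa+\varepsilon^4}}.$$
The matrix $I-tAW$ is invertible for every real $t$. Hence the left-hand side vanishes only where $a=0$. At those points,
$$Y_1^2h_\varepsilon=A_{11}-\varepsilon^{-1}(AWA^{\mathsf T})_{11}.$$
As $A$ is invertible on $K'$, this is negative for small $\varepsilon$, uniformly on $K'$.

Thus, near each point of $K'$, the function $h_\varepsilon$ is either regular or covered by Lemma 4. Both conditions are $C^2$-open. By Lemma 3(c), $(K',h_\varepsilon)$ is approximable, and hence so is its limit $(K',h)$. ∎

Mechanically, (9) raises the center of a bowl relative to its surroundings and leaves a small circular valley. Because the bracket changes $h$, driving once around this valley does not lead back to the same height. The valley is a spiral ramp on which the vehicle cannot come to rest.

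**Lemma 6.** *If $h$ has no second-order stationary point in $K$, then $(K,h)$ is $\{X_1,\dots,X_m\}$-approximable.*

*Proof.* Let $\mathcal X_1=\{X_1,\dots,X_m\}$ and
$$\mathcal X_{s+1}=\mathcal X_s\cup\{[Y_1,Y_2]:Y_1,Y_2\in\mathcal X_s\}.$$
By Lemmas 5 and 3(c), every $\mathcal X_{s+1}$-regular piece is $\mathcal X_s$-approximable. By Lemma 3(b) and induction, every $\mathcal X_s$-regular piece is $\mathcal X_1$-approximable.

Let $\mathcal E=\{\partial_1,\dots,\partial_n\}$. An $\mathcal E$-regular piece has a non-vanishing gradient. By the LARC and compactness, it is $\mathcal X_s$-regular for some $s$, hence $\mathcal X_1$-approximable. The given piece is $\mathcal E$-approximable by Lemmas 4 and 3(c). Lemma 3(b) finishes the proof. ∎

### 3.3 The approximation theorem

**Theorem 2.** *Let $X_1,\dots,X_m$ satisfy the LARC on the open set $M$. Let $h\in C^\infty(M)$ have no second-order stationary point. For every continuous $\varepsilon:M\to(0,\infty)$ and every $\kappa\ge0$, there is $f\in C^\infty(M)$ such that*
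$$|f-h|+|\nabla f-\nabla h|<\varepsilon\quad\text{on }M,$$
*and*
$$Xf(x)=0\ \Longrightarrow\ Lf(x)<-\kappa. \tag{10}$$

*Proof.* Take a patchwork (7) over $M$. Choose the $\eta_i$ so small that no piece has a second-order stationary point and each is within $\varepsilon/6$ of $h$ in $C^1$. Lemmas 6 and 3(a) turn it into a patchwork $(K_i,h_i)$ over $M$ with
$$Xh_i\ne0,\qquad |h_i-h|+|\nabla h_i-\nabla h|<\varepsilon/3\qquad\text{on }K_i.$$
Choose constants $\lambda_i$ so large that $1/\lambda_i<\mu_i$ and, on $K_i$,
$$1/\lambda_i<\varepsilon/3,\qquad Lh_i-\lambda_i|Xh_i|^2<-\kappa. \tag{11}$$

Let $\psi=0$ on $(-\infty,0]$ and $\psi'(t)=c\,e^{t-1/t}$ for $t>0$, with $c$ chosen so that $\psi(1)=1$. Then $\psi$ is smooth and $\psi''\ge\psi'\geq0$. Define $f(x)$ by
$$\sum_{i:\,x\in K_i}\psi\big(1+\lambda_i(f(x)-h_i(x))\big)=1. \tag{12}$$
As a function of the unknown, the sum is continuous, zero for very negative values, and strictly increasing where positive. It is at least $1$ at $h_*(x)$. So (12) has a unique solution, and $f\le h_*$.

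If $x\in\partial K_i$, the argument of the $i$th term is at most $1-\lambda_i\mu_i<0$. This term therefore vanishes identically near $(x,f(x))$. Hence the sum is smooth near the graph of $f$, and $f$ is smooth by the implicit function theorem.

Write $\psi_i'$ and $\psi_i''$ for the derivatives at the arguments in (12), and put $\pi_i=\lambda_i\psi_i'/\sum_j\lambda_j\psi_j'$. Every non-zero term has $h_i-1/\lambda_i<f\le h_i$, so $|f-h|<2\varepsilon/3$. Differentiating (12) gives $\nabla f=\sum_i\pi_i\nabla h_i$, so $|\nabla f-\nabla h|<\varepsilon/3$.

Applying $L$ to (12) gives
$$\sum_i\Big(\lambda_i^2\psi_i''\,|Xf-Xh_i|^2+\lambda_i\psi_i'\,(Lf-Lh_i)\Big)=0.$$
Where $Xf=0$, the inequality $\psi''\ge\psi'$ and (11) yield
$$Lf\le\sum_i\pi_i\big(Lh_i-\lambda_i|Xh_i|^2\big)<-\kappa.\qquad∎$$

## 4 MPC with corrected costs

### 4.1 Global asymptotic stability

We can now state the main result.

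**Theorem 3.** *Let system (1) satisfy the LARC on $\Omega$, and fix a sampling time $\delta$ and an input cost $p$. Let $q_0$ be a state cost with no second-order stationary point in $\Omega\setminus\{0\}$. For every continuous $\varepsilon:\Omega\setminus\{0\}\to(0,\infty)$, there is a state cost $q$ with*
$$|q-q_0|+|\nabla q-\nabla q_0|<\varepsilon\quad\text{on }\Omega\setminus\{0\}$$
*and the following property. For every horizon $N\ge1$ and every solver of type (S1) or (S2), the origin is asymptotically stable for the MPC closed loop, with region of attraction $\Omega$.*

*Proof.* We may assume $\varepsilon\le\min\{q_0/2,|x|^2\}$. Apply Theorem 2 to $q_0$ on $M=\Omega\setminus\{0\}$ with $\kappa=\delta^{-2}\operatorname{tr}\nabla^2p(0)$. Extend the resulting function by $q(0)=0$. Then $q$ is $C^1$ and $q_0/2\le q\le3q_0/2$, so $q$ is a state cost.

By (5) and (10), at each $x\neq0$, either $\nabla J(x,\mathbf 0)\ne0$ or a diagonal block of $\nabla^2J(x,\mathbf 0)$ has negative trace. So there are no traps, and Lemma 2 applies. ∎

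The hypothesis on $q_0$ does not involve the vehicle, and every cost with the stated stability property satisfies it. Indeed, a second-order stationary point $x\ne0$ of the state cost is a trap for every system, even a fully actuated one.

In particular, one may take $\Omega=\mathbb R^n$, $q_0=x^{\mathsf T}Qx$, and $p=u^{\mathsf T}Ru$ with $Q,R\succ0$. The correction and its gradient can be made smaller than every power of $|x|$ near the origin. Under the rank assumption of Theorem 1, the corrected cost cannot be $C^2$ there.

Obstacles are covered as well. Let $\Omega$ be the interior of a compact connected domain with smooth boundary. By [17], there is a smooth Morse function $\varphi:\bar\Omega\to[0,1]$ that equals $1$ exactly on the boundary and whose only local minimum is $\varphi(0)=0$. Then $q_0=\varphi/(1-\varphi)$ satisfies the hypothesis of Theorem 3.

**Remark.** Theorem 3 gives no rate. If $\operatorname{rank}G(0)<n$, an almost quadratic cost cannot give an estimate $q(x_k)\le C\gamma^kq(x_0)$ with $\gamma<1$ for all small $x_0$. By (3), such an estimate would make the total input $O(|x_0|)$. The displacement orthogonal to the range of $G(0)$ would then be $O(|x_0|^2)$, which is too small to reach the origin from that direction. Exponential convergence is what the mixed exponents provide.

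### 4.2 Mixed-exponents costs and exponential convergence

Let $z$ be privileged coordinates at the origin with weights $w_1\le\dots\le w_n=r$, where $r\ge2$ is the degree of non-holonomy. Put $\Lambda_sz=(s^{w_i}z_i)_i$. We use the following standard facts [18]. As $s\to0$, the fields
$$X_i^s(z)=s\Lambda_s^{-1}X_i(\Lambda_sz)$$
converge, locally uniformly with all derivatives, to the nilpotent approximation $\hat X_i$. The $l$th component of $\hat X_i$ is a homogeneous polynomial of weighted degree $w_l-1$. The brackets of the $\hat X_i$ of length at most $r$ span $\mathbb R^n$ at the origin, and by homogeneity everywhere.

The costs of [1, 4] are
$$q_0=\sum_{i=1}^n\alpha_iz_i^{d/w_i},\qquad p=\sum_{j=1}^m\beta_ju_j^d, \tag{13}$$
with $\alpha_i,\beta_j>0$ and all $d/w_i$ even positive integers. In particular, $d\ge4$.

The natural size of a plan at $x$ is $\rho=q(x)^{1/d}$. This leads to a scale-invariant termination test with a tolerance $\tau>0$.

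**(S1$_\tau$)** If the returned plan is free, it satisfies $\max\{\rho|\nabla J|,\rho^2\nu\}\le\tau q(x)$.

**Lemma 7.** *Let $p$ be as in (13). Let $q$ be a state cost with $q(\Lambda_{1/2}z)=2^{-d}q(z)$ near the origin, and extend this germ by the same rule to a function $\hat q$ on $\mathbb R^n$. Suppose that the OCP with data $\hat X_i,\hat q,p$ has no traps. Then the true OCP has no traps in $K=\{q\le(N+1)b\}$ if $b>0$ is small.*

*For every $b>0$ such that $K$ contains no traps, there are $\tau>0$ and $\gamma\in(0,1)$ such that, under (S1$_\tau$) or (S2),*
$$q(x_k)\le(N+1)\gamma^kq(x_0)\quad\text{whenever }q(x_0)\le b. \tag{14}$$

*Proof.* Write a small state as $x=\Lambda_sz$, with $s$ a power of $1/2$ and $z$ in the compact shell $\{1\le\hat q\le2^d\}$. Then $s\le\rho\le2s$. As $s\to0$, the function $s^{-d}J(\Lambda_sz,s\mathbf u)$ converges with all derivatives to the nilpotent objective $\hat J(z,\mathbf u)$. The convergence is uniform for $z$ in the shell and $\mathbf u$ near zero.

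As $\hat J$ has no traps, there is $c>0$ such that for small $x\neq0$, every plan with $|\mathbf u|\le2c\rho$ is free and satisfies
$$\max\{\rho|\nabla J|,\rho^2\nu\}\ge c\,q(x),\qquad \rho^2|\nabla^2J|+\rho^3|\nabla^3J|\le q(x)/c. \tag{15}$$
This proves the first claim. If $K$ contains no traps, compactness extends this statement to $K\setminus\{0\}$ with a smaller $c$. By (4), the closed loop stays in $K$. If it reaches the origin, it stays there.

Below, $c'$ denotes positive constants. Under (S1$_\tau$) with $\tau<c$, we have $|\mathbf u_k|>c\rho(x_k)$. Hence $P(\mathbf u_k)\ge c'q(x_k)$, and (3) gives $J_{k+1}\le\gamma J_k$.

Under (S2), put $\rho=\rho(x_{k+1})$. If $|\mathbf u_k|>c\rho$, then $P(\mathbf u_k)\ge c'q(x_{k+1})$. Otherwise, $|\bar{\mathbf u}_{k+1}|\le c\rho$. By (15) and Taylor's theorem, the search belonging to the larger criterion accepts all $t\le c'\rho$, so it gains at least $c'q(x_{k+1})$. Either way,
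$$J_k-J_{k+1}\ge c'q(x_{k+1})\ge c'J_{k+1}/(N+1).$$
Again $J_{k+1}\le\gamma J_k$, and (14) follows from (3). ∎

**Theorem 4.** *Let $p$ be as in (13). Let $q_0$ be a state cost that has the form (13) near the origin and has no second-order stationary point in $\Omega\setminus\{0\}$.*

*(a) If $r=2$, there is $N_0$ such that for each $N\ge N_0$, the cost $q=q_0$ satisfies (14) under (S1$_\tau$) or (S2), for some $b,\tau>0$ and $\gamma<1$.*

*(b) Let $q=q_0$, let $N$ be arbitrary, and let $x$ be the state with $z=\Lambda_se_n$. Then*
$$\rho^j|\nabla^jJ(x,\mathbf 0)|/q(x)\to0\quad\text{as } s\to0,\qquad 1\le j<r.$$
*Consequently, if $r\ge3$, the origin is not asymptotically stable under (S1$_\tau$) for any $N$ and any $\tau>0$.*

*(c) For any $r\ge2$ and any constant $\varepsilon>0$, there is a state cost $q$ with $e^{-\varepsilon}q_0\le q\le e^{\varepsilon}q_0$ and the following property. For all $\delta>0$, $N\ge1$, and $b>0$, estimate (14) holds under (S1$_\tau$) or (S2), for some $\tau>0$ and $\gamma<1$.*

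*Proof.* (a) By Lemma 7 and homogeneity, it suffices to exclude traps of the nilpotent OCP on the compact set $\{q_0=1,\ \hat Xq_0=0\}$, where $q_0$ denotes the polynomial (13). On this set, $\nabla q_0\neq0$. Since $r=2$, each of its points has a pair $i,j$ with $[\hat X_i,\hat X_j]q_0\le-c$, for a uniform $c>0$.

Consider the plan $t(e_i,e_j,-e_i,-e_j,0,\dots,0)$. Its first three predicted steps change the cost by at most $C\delta^2t^2$ in total. Each later stage changes it by at most $-c\delta^2t^2+O(t^3)$, and the input cost is $O(t^4)$. So the Hessian has a negative direction once $(N-3)c>C$.

(b) The fields $\hat X_i$ do not depend on $z_n$. Their trajectory from $e_n$ is therefore $e_n$ plus the trajectory from $0$, whose $i$th component is $O(|\mathbf u|^{w_i})$. Thus
$$\hat J(e_n,\mathbf u)-\hat J(e_n,\mathbf 0)=O(|\mathbf u|^r).$$
The convergence of $s^{-d}J(\Lambda_se_n,s\mathbf u)$ gives the stated limit. If $r\ge3$, the zero plan passes (S1$_\tau$) at all these states with $s$ small.

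(c) We run the proof of Theorem 2 for $h=\log q_0$ and $\kappa=0$, making the choices near the origin invariant under $\Lambda_{1/2}$. Only closeness of values is needed now. To *transport* a piece means to apply $\Lambda_{1/2}^j$ to it and subtract $jd\log2$ from its function.

Start with finitely many pieces (7) for the logarithm of the polynomial (13), covering the shell $\{1\le q_0\le2^d\}$. Their transports for all large $j$ cover a punctured neighborhood of the origin. Complete them to a family (7) on $\Omega\setminus\{0\}$ by pieces that stay away from the origin.

Apply Lemma 6 to the finitely many starting pieces, using the fields $\hat X_i$. One accuracy suffices for all transports in Lemma 3(a), because only finitely many margin values are involved. We obtain finitely many pieces $(K_l,h_l)$ and a constant $\lambda$ with
$$\hat Xh_l\ne0,\qquad \hat Lh_l-\lambda|\hat Xh_l|^2<0,$$
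where $\hat L=\sum_i\hat X_i^2$. The same relations hold for the fields $X_i^s$ with $s$ small. Both terms of the inequality scale by $s^{-2}$ under transport. Hence the transported pieces satisfy these relations for the true fields once $j$ is large.

Use the transported pieces for those $j$, and apply Lemma 6 with the true fields to all remaining pieces. Near the origin, the resulting patchwork and its margins are invariant under transport. There, the constants $\lambda_i\ge\lambda$ can be chosen invariant as well.

The solution of (12) then satisfies $f(\Lambda_{1/2}z)=f(z)-d\log2$ near the origin. It satisfies (10) for the true fields everywhere and for the nilpotent fields near the origin.

Put $q=e^f$ and $q(0)=0$. By the scaling rule and $d>r$, the function $q$ is $C^1$ at the origin, so it is a state cost. Where $Xq=0$, we have $Lq=q\,Lf<0$. The same holds for $\hat q$ and the fields $\hat X_i$, by scaling on all of $\mathbb R^n\setminus\{0\}$. Since $\nabla^2p(0)=0$, formula (5) excludes traps of both OCPs for all $\delta$ and $N$. Lemma 7 completes the proof. ∎

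The privileged coordinates used in [1] are a polynomial diffeomorphism of $\mathbb R^n$. On $\Omega=\mathbb R^n$, the cost (13) itself therefore satisfies the hypothesis of Theorem 4.

## 5 Application to non-holonomic vehicles

### 5.1 Differentially driven mobile robot

For $\dot x=v\cos\theta$, $\dot y=v\sin\theta$, $\dot\theta=\omega$ on $\mathbb R^3$, a correction can be written in closed form. Use the global coordinates
$$z_1=\theta,\qquad z_2=x\cos\theta+y\sin\theta,\qquad z_3=z_1z_2+2(y\cos\theta-x\sin\theta).$$
The admissible velocities are those with $\dot z_3=z_1\dot z_2-z_2\dot z_1$. Let $p=u^{\mathsf T}Ru$ with $u=(v,\omega)$ and $R\succ0$. By Theorem 1, the state cost $|z|^2$ fails for every horizon.

Now take any $\varepsilon>0$ and any $\sigma>1+R_{11}/\delta^2$, and put
$$q=|z|^2+\sigma\varepsilon z_3^2\exp\!\Big(-\frac{z_1^2+z_2^2}{\varepsilon z_3^2}\Big), \tag{16}$$
where the last term is zero for $z_3=0$. This is a state cost. The correction is at most $\sigma\varepsilon|z|^2$, and its gradient in $z$ is at most $\sigma(\sqrt\varepsilon+2\varepsilon)|z|$.

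To see that there are no traps, let $\varrho^2=z_1^2+z_2^2$ and distinguish three cases.

- If $\varrho\neq0$ and $z_3\ne0$, the admissible velocity $(-z_2,z_1,\varrho^2)$ changes $q$ at the rate $\varrho^2\partial_3q\ne0$.
- If $\varrho\ne0$ and $z_3=0$, the admissible velocity $(z_1,z_2,0)$ changes $q$ at the rate $2\varrho^2$.
- If $\varrho=0$ and $z_3\ne0$, the second derivative of $J$ in $v(0)$ is $2N\delta^2(1-\sigma)+2R_{11}<0$.

By Lemma 2, the cost (16) is globally asymptotically stabilizing for every horizon, with (S1) or (S2).

### 5.2 Kinematic car

For the front-wheel driven car with steering angle $\phi$ and wheelbase $\ell$,
$$\dot x=v\cos\theta\cos\phi,\quad \dot y=v\sin\theta\cos\phi,\quad \dot\theta=v\sin\phi/\ell,\quad \dot\phi=\omega,$$
the state cost of [1] is a positive combination of $x^{12},\phi^{12},\theta^6,y^4$. The input exponent is $12$.

Start from a parallel parking state, where only $y=y_0$ is non-zero. A small plan gives $x,\phi=O(|\mathbf u|)$, $\theta=O(|\mathbf u|^2)$, and $y-y_0=O(|\mathbf u|^3)$. Hence $J$ changes by $O(|\mathbf u|^3)$, and every such state is a trap, even with zero tolerance.

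This does not contradict the successful simulation in [1], since a solver may start away from the zero plan or leave it for other reasons. It shows that success cannot be inferred from a second-order termination test. With the cost of Theorem 4(c), it can.

### 5.3 Differential drive with an attached trailer

Attach a trailer with $\dot\theta_1=v\sin(\theta-\theta_1)/\ell$ to the robot of Section 5.1. The state cost of [1] has the form
$$q=\alpha_1|x|^{e_1}+\alpha_2|\theta|^{e_2}+\alpha_3|y|^{e_3}+\alpha_4|y-\ell\theta_1|^{e_4}, \tag{17}$$
with exponents proportional to $(12,12,6,4)$. Here, even exact local optimality is insufficient.

**Proposition 1.** *For all $\alpha_i>0$ and $e_i>1$, every neighborhood of the origin contains a non-zero state at which the zero plan is a strict local minimizer of (2) with the state cost (17). This holds for every horizon, sampling time, and input cost.*

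The calculation is in Appendix A. For the exponents $(12,12,6,4)$, Theorem 4(c) removes all such states by an arbitrarily small relative change of the cost.

## 6 Conclusions

For driftless systems satisfying the LARC, non-holonomy places no restriction on a stabilizing state cost that is visible in the $C^1$ topology. After a small correction, a horizon of one move and one second-order iteration per sample give global asymptotic stability, whatever the degree of non-holonomy. Mixed exponents remain valuable because they give exponential convergence.

The results are nominal and concern kinematic models. Beyond Section 5.1, the corrections are obtained from covering arguments and are not given in closed form. Their second derivatives may be large, the resulting convergence may be slow, and no numerical performance is claimed. Open questions include well-conditioned corrections for specific vehicles, approximation in the Hölder classes between $C^1$ and $C^2$, and models with inertia.

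## Appendix A: Spurious local minimizers for the one-trailer vehicle

We prove Proposition 1. The variables $\xi=(x,y,\theta_1)$ obey $\dot\xi=v(\cos\theta\,A+\sin\theta\,B)$, where
$$A=(1,\,0,\,-\sin\theta_1/\ell),\qquad B=(0,\,1,\,\cos\theta_1/\ell).$$
With $\zeta=y-\ell\theta_1$, write (17) as $q=\alpha_2|\theta|^{e_2}+g$ and $g=g_1(x)+g_3(y)+g_4(\zeta)$. Then
$$Ag=g_1'(x)+g_4'(\zeta)\sin\theta_1,\qquad Bg=g_3'(y)+g_4'(\zeta)(1-\cos\theta_1).$$

Fix a small $\theta_1>0$. The function $Bg$ is negative at $y=0$ and positive at $y=\ell\theta_1$. It thus vanishes at an intermediate $y$, where $\zeta<0$. The equation $Ag=0$ then has a unique solution $x>0$. The resulting point $\xi_0$ tends to $0$ as $\theta_1\to0$. The function $g$ is smooth near $\xi_0$, and
$$H:=A^2g(\xi_0)=g_1''(x)+g_4''(\zeta)\sin^2\theta_1-\frac{g_4'(\zeta)\sin\theta_1\cos\theta_1}{\ell}>0.$$

Start at $\xi_0$ with $\theta=0$, and apply a small plan. Put $s(t)=\int_0^tv$ and $V=\sum_j|v(j)|$. Since $\theta=O(|\mathbf u|)$,
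$$\xi(t)-\xi_0=s(t)A(\xi_0)+O(|\mathbf u|V).$$
Along the trajectory, therefore, $Ag=Hs+O(|\mathbf u|V)$ and $Bg=O(V)$. Integrating $\dot g=v(\cos\theta\,Ag+\sin\theta\,Bg)$ gives
$$g(\xi(t))-g(\xi_0)=\tfrac12Hs(t)^2+O(|\mathbf u|V^2).$$

The values $s(\delta),\dots,s(N\delta)$ determine the $v(j)$ linearly, so $\sum_js(j\delta)^2$ is at least a positive multiple of $V^2$. Consequently, with constants $c,C>0$,
$$J(\mathbf u)-J(\mathbf 0)\ge(c-C|\mathbf u|)V^2+P(\mathbf u).$$
This is positive for every sufficiently small non-zero plan. ∎
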